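\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{algorithm,algpseudocode,booktabs,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\anc}{anc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\coloneqq}

\begin{document}

\title{Big Constraints without Convexity:\\ Near-Optimal Projection Complexity of Finding Stationary Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic penalty model turns a problem with many constraints into a finite sum. When the constraint sets are nonconvex, the gradients of its terms are discontinuous and standard variance reduction does not apply. We give a variance reduction scheme that needs no continuity of the projections, and use it to determine the cost of many nonconvex constraints up to logarithmic factors.

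Consider an $L$-smooth objective, $m$ arbitrary closed sets with projection oracles, and a feasible starting point whose value is within $\Delta$ of the unconstrained infimum. We seek a point whose gradient is cancelled, up to $\eps$, by normal vectors to the sets taken within distance $\delta\le\sqrt{\Delta/L}$ of it. Let $K=\Delta/(\eps\delta)$. Gradient descent on the penalty model uses $O(mK^2)$ projections, and SGD uses $O(K^4)$. We show that $O(K^2\log^4K)$ projections suffice, \emph{whatever the number of constraints}, if the errors are bounded in expectation and the distance is measured in mean square over the sets. If the point must be within $\delta$ of \emph{every} set, then $\widetilde O(K^2+mK)$ projections suffice in expectation. For small tolerances and in high dimension, every randomized method for the latter task needs $\Omega(K^2+mK)$. We use no constraint qualification, and for two sets the lower bound persists under linear regularity.
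\end{abstract}

\section{Introduction}

Training a model under many requirements leads to the problem
\begin{equation}\label{eq:pb}
\min_{x\in\cX} f(x)\eqdef\frac1n\sum_{i=1}^nf_i(x),\qquad \cX\eqdef\bigcap_{j=1}^m\cX_j\subseteq\R^d .
\end{equation}
In the \emph{big constraints} regime $m$ is very large. Projecting onto one set $\cX_j$ is cheap, but projecting onto $\cX$ is out of reach. Mishchenko and Richt\'arik \cite{MR} proposed to replace \eqref{eq:pb} by the stochastic penalty model
\begin{equation}\label{eq:pen}
\min_{x\in\R^d}f(x)+\lambda h(x),\qquad h(x)\eqdef\frac1{2m}\sum_{j=1}^m\dist^2(x,\cX_j),
\end{equation}
in which constraints can be sampled like data points. They gave several nonconvex examples, including unions of convex sets and sparsity constraints. Their algorithmic guarantees, however, rely on convexity of the sets.

\subsection{Nonconvex constraints}

The obstacle is that the projection onto a nonconvex set can jump. The gradient of $\dist^2(\cdot,\cX_j)$ may therefore change by a fixed amount over an arbitrarily short step. Methods such as SARAH \cite{SARAH} and SPIDER \cite{SPIDER} bound their variance by the distance travelled, so their analysis breaks down.

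Two basic methods remain. Let $\Delta$ bound the initial objective gap, let $\eps$ and $\delta$ be the tolerances for stationarity and feasibility, and put
\[
K\eqdef\frac{\Delta}{\eps\delta}.
\]
Keeping $h=O(\delta^2)$ calls for $\lambda$ of order $\Delta/\delta^2$. The usual descent analysis then gives $O(\lambda\Delta/\eps^2)=O(K^2)$ steps. Gradient descent pays $m$ projections per step, and SGD needs minibatches of size $O(K^2)$. We show that almost all of this cost per step can be avoided.

\subsection{Contributions}

We assume a smooth objective that is bounded below, a feasible starting point, and $\delta\le\sqrt{\Delta/L}$. The sets only need to be closed. Stationarity is understood as in Definition~\ref{def:stat}.
\begin{enumerate}
\item We give a method that reaches mean-square stationarity in expectation with $O(K^2\log^4K)$ projections, for any $m$ (Theorem~\ref{thm:mean}). It stores $O(\log K)$ vectors. It uses $O(n+\sqrt n\,L\Delta/\eps^2)$ stochastic gradients, as SPIDER does without constraints.
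\item We give a method that satisfies every constraint up to $\delta$, with $\widetilde O(K^2+mK)$ projections in expectation (Theorem~\ref{thm:unif}). For $m\le K$ this is the cost of two constraints, up to logarithms. For $m\ge K$ it amounts to $\widetilde O(K)$ passes over the constraints in place of $K^2$.
\item We prove a matching lower bound $\Omega(K^2+mK)$ for all randomized methods, in high dimension and for small tolerances (Theorem~\ref{thm:lower}).
\end{enumerate}
The main idea is to penalize \emph{changes} in the residuals $x-p_j$, where $p_j\in\cX_j$, on all dyadic time scales. The sampling variance is then paid for by the decrease of a potential, even when the projections jump.

\section{Stationarity under Big Constraints}

\subsection{Assumptions}

\begin{assumption}\label{as:main}
Each $f_i$ is $L$-smooth and each $\cX_j$ is closed. We are given $x^0\in\cX$ and $\Delta\ge f(x^0)-\inf_{\R^d}f$. An oracle returns a nearest point $\Pi_j(x)$ of $\cX_j$ to $x$, breaking ties by a fixed rule.
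\end{assumption}

Throughout, $K\ge2$, and $\widetilde O$ hides powers of $\log K$ and $\log m$. Our methods do not need the linear regularity condition used in \cite{MR},
\begin{equation}\label{eq:linreg}
\frac1m\sum_{j=1}^m\dist^2(x,\cX_j)\ge\gamma\dist^2(x,\cX)\qquad\text{for all }x\in\R^d .
\end{equation}

\subsection{Stationary points}

Let $N_C(p)$ denote the limiting normal cone to a closed set $C$ at $p$ (see Appendix~\ref{sec:facts}).

\begin{definition}\label{def:stat}
A point $x$ is \emph{$(\eps,\delta)$-stationary} if there are $p_j\in\cX_j$ and $y_j\in N_{\cX_j}(p_j)$ with
\begin{equation}\label{eq:stat}
\Big\|\nabla f(x)+\frac1m\sum_{j=1}^my_j\Big\|\le\eps,\qquad \max_j\|x-p_j\|\le\delta .
\end{equation}
We call $(x,(p_j,y_j)_j)$ a \emph{certificate}. In the \emph{mean-square} version, the second condition is replaced by $\frac1m\sum_j\|x-p_j\|^2\le\delta^2$.
\end{definition}

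The two quantities in \eqref{eq:stat} are the dual and primal residuals monitored by splitting methods. As $\eps,\delta\to0$, the definition becomes asymptotic M-stationarity \cite{Mehlitz,JKMW}. That condition holds at every local minimizer. Under weak constraint qualifications it implies $0\in\nabla f(x)+\sum_jN_{\cX_j}(x)$.

Note that $p_j$ need not be the point of $\cX_j$ nearest to $x$. Our methods use this freedom, and we do not claim that they find stationary points of \eqref{eq:pen} itself. The definition also places no bound on the products $\langle y_j,x-p_j\rangle$.

\subsection{Other approaches}

Methods that sample constraints or proximal terms have mostly been analyzed under convexity \cite{Nedic,Fercoq,SMPM,CN}. For nonconvex sets, projection methods for feasibility converge locally under transversality conditions \cite{LLM,DIL}. Augmented Lagrangian and penalty decomposition methods have asymptotic guarantees \cite{JKMW,LK}. The incremental methods of \cite{LTP} allow a nonconvex proximable term, but the sampled terms are smooth.

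The closest published upper bound that we know is due to Lin, Ma and Xu \cite{LMX}. For smooth nonconvex functional constraints, with a feasible start and no constraint qualification, they need $\widetilde O(\eps^{-4})$ steps, each involving all constraints. Their oracle and stationarity measure differ from ours. An $\Omega(\eps^{-2})$ lower bound on projections onto a single convex set, for deterministic methods, appears in \cite{barrier}.

We borrow several tools. Shifting the argument of a projection is standard in augmented Lagrangian methods. Accumulating proximal terms resembles the recursive regularization of Allen-Zhu \cite{AZ}, which acts on iterates where ours acts on residuals. Nested reference points come from \cite{SNVRG}, and normalized steps from \cite{SPIDER}. Carmon, Jambulapati, Jin and Sidford \cite{CJJS}, working on the maximum of convex losses, froze exponential weights in a small ball and hid the links of a chain among many functions. We use both devices. Our two-set lower bound adapts the chain of Carmon, Duchi, Hinder and Sidford \cite{CDHS}, with random hidden directions as in \cite{WS}.

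\section{Anchored Penalty Method}

It will be useful to allow a probability vector $\pi=(\pi_1,\dots,\pi_m)$ and an arbitrary starting point. Write
\[
F(x)\eqdef f(x)+\frac\lambda2\sum_{j=1}^m\pi_j\dist^2(x,\cX_j).
\]

\subsection{Anchored residuals}

Fix $\ell\ge1$ and $T=2^\ell$. For $0\le t<T$ and $0\le i<\ell$, let $[t]_i\eqdef2^i\lfloor t/2^i\rfloor$. For $t\ge1$, let $2^{\nu(t)}$ be the largest power of two dividing $t$, and call $t^-\eqdef t-2^{\nu(t)}$ the \emph{parent} of $t$. Let $\anc(t)$ be the set of nonzero terms of the sequence $t,t^-,(t^-)^-,\dots$. It has at most $\ell$ elements.

Given points $x^0,\dots,x^t$, define for every $j$
\begin{equation}\label{eq:res}
p_j^t\eqdef\Pi_j(x^t-c_j^t),\qquad a_j^t\eqdef x^t-p_j^t,\qquad y_j^t\eqdef\lambda k_t\,(a_j^t-c_j^t).
\end{equation}
Here $k_0=1$ and $c_j^0=0$, while for $t\ge1$
\[
k_t\eqdef\ell-\nu(t)+1,\qquad c_j^t\eqdef\frac1{k_t}\sum_{i=\nu(t)}^{\ell-1}a_j^{[t-1]_i}.
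\]
Three properties follow directly.
\begin{enumerate}
\item The vector $y_j^t$ is a positive multiple of $(x^t-c_j^t)-p_j^t$, so $y_j^t\in N_{\cX_j}(p_j^t)$.
\item For $t\ge1$, the residual $a_j^t$ balances its own size against its distance to earlier residuals, the \emph{anchors}:
\begin{equation}\label{eq:argmin}
a_j^t\ \text{ minimizes }\ \|a\|^2+\sum_{i=\nu(t)}^{\ell-1}\big\|a-a_j^{[t-1]_i}\big\|^2\ \text{ over }\ a\in x^t-\cX_j .
\end{equation}
\item We have $[t-1]_{\nu(t)}=t^-$, and $[t-1]_i=[t]_i$ for $i>\nu(t)$. So all anchors of $t$ have indices in $\anc(t^-)\cup\{0\}$. For any $j$, both $a_j^t$ and $a_j^{t^-}$ can therefore be computed from scratch with at most $\ell+1$ projections, using only the points $x^s$ with $s\in\anc(t)\cup\{0\}$.
\end{enumerate}

\subsection{The method}

Algorithm~\ref{alg:anch} tracks the mean residual by sampling its increment from the parent. It uses an estimate $g^t$ of $\nabla f(x^t)$.

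\begin{algorithm}[h]
\caption{Anchored Penalty Method}\label{alg:anch}
\begin{algorithmic}
\State \textbf{Input:} point $x^0$, weights $\pi$, penalty $\lambda>0$, step length $\sigma>0$, $T=2^\ell$
\State $\hat a^0=\sum_j\pi_ja_j^0$ \Comment{zero if $x^0$ is feasible}
\For{$t=0$ \textbf{to} $T-1$}
\If{$t\ge1$}
\State Sample $B_t=(\ell+1)2^{\nu(t)}$ indices independently from $\pi$
\State $\hat a^t=\hat a^{t^-}+\frac1{B_t}\sum_{j\text{ sampled}}(a_j^t-a_j^{t^-})$
\EndIf
\State $\hat G^t=g^t+\lambda\hat a^t+\lambda\sum_{i=0}^{\ell-1}(\hat a^t-\hat a^{[t]_i})$
\State $x^{t+1}=x^t-\sigma\hat G^t/\|\hat G^t\|$ \Comment{no move if $\hat G^t=0$}
\EndFor
\State \textbf{Output:} $x^\tau$, with $\tau$ independent and uniform on $\{0,\dots,T-1\}$
\end{algorithmic}
\end{algorithm}

Since $\sum_{t=1}^{T-1}2^{\nu(t)}=\ell T/2$, the loop uses at most $(\ell+1)^3T$ projections. The next lemma shows that it nevertheless makes progress like a full-gradient method. Denote the exact dual residual by
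\[
R^t\eqdef\nabla f(x^t)+\sum_{j=1}^m\pi_jy_j^t .
\]

\begin{lemma}\label{lem:key}
Let $f$ be $L$-smooth, let the sets be nonempty and closed, and let $x^0$ be arbitrary. Suppose that $\EE\|g^t-\nabla f(x^t)\|\le\zeta$ for all $t$, and put $M\eqdef L+5(\ell+1)\lambda$. Then
\begin{itemize}
\item[(i)] $\EE F(x^T)+T\sigma\,\EE\|R^\tau\|\le F(x^0)+T\sigma(M\sigma+2\zeta)$.
\item[(ii)] For all $j$ and $t<T$, we always have $\|a_j^t\|\le\|a_j^0\|+\sqrt{\ell+1}\,\sigma t$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:mean}
Let Assumption~\ref{as:main} hold and let $\delta^2\le\Delta/L$. Run Algorithm~\ref{alg:anch} with uniform $\pi$, with $\lambda=6\Delta/\delta^2$, with the smallest $\ell$ such that $2^\ell\ge2000(\ell+1)K^2$, and with $\sigma=4\Delta/(\eps T)$. If $\EE\|g^t-\nabla f(x^t)\|\le\eps/8$ for all $t$, then
\[
\EE\Big\|\nabla f(x^\tau)+\frac1m\sum_jy_j^\tau\Big\|\le\eps,\qquad
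\EE\,\frac1m\sum_j\|x^\tau-p_j^\tau\|^2\le\delta^2,\qquad
\EE\,\frac1m\sum_j\|y_j^\tau\|^2\le\frac{36(\ell+1)\Delta^2}{\delta^2}.
\]
The method uses $O(K^2\log^4K)$ projections and stores $O(\log K)$ vectors. Suitable estimates $g^t$ can be computed with $O(n+\sqrt n\,L\Delta/\eps^2)$ evaluations of the gradients $\nabla f_i$.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proof_mean} for both results.
\end{proof}

When $m$ is very large, the method never visits most of the sets, yet the guarantees concern all $m$ of them. The certificate is implicit: any pair $(p_j^\tau,y_j^\tau)$ can be recovered with at most $\ell+1$ further projections. If \eqref{eq:linreg} happens to hold, then also $\EE\dist^2(x^\tau,\cX)\le\delta^2/\gamma$.

\section{Reweighted Penalty Method}

A mean-square guarantee allows a few constraints to be badly violated. To control all of them we use a steeper penalty:
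\[
\rho\eqdef\frac{\delta}{1+\ln(4m)},\qquad \omega(r)\eqdef\frac\Delta m\cosh\frac r\rho,\qquad \Phi(x)\eqdef f(x)+\sum_{j=1}^m\omega\big(\dist(x,\cX_j)\big).
\]
In a ball of radius $\rho$, the function $\Phi$ is majorized by a weighted quadratic penalty for slightly enlarged sets. Algorithm~\ref{alg:rew} applies Algorithm~\ref{alg:anch} to this majorant. Let $\bar K\eqdef\Delta/(\eps\rho)=K(1+\ln(4m))$. Let $\ell$ be the smallest positive integer with $2^\ell\ge124\sqrt{\ell+1}\,\bar K$, and put $T=2^\ell$ and $\sigma=\rho/(T\sqrt{\ell+1})$.

\begin{algorithm}[h]
\caption{Reweighted Penalty Method}\label{alg:rew}
\begin{algorithmic}
\State \textbf{Input:} feasible point $x=x^0$
\Loop
\State For all $j$: $d_j=\dist(x,\cX_j)$, \ $\lambda_j=3\omega(d_j)/\rho^2$, \ $r_j=d_j-\omega'(d_j)/\lambda_j$
\State $\lambda=\sum_j\lambda_j$, \ $\pi_j=\lambda_j/\lambda$, \ $\cZ_j=\{z:\dist(z,\cX_j)\le r_j\}$
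\State Run Algorithm~\ref{alg:anch} from $x$ on the sets $\cZ_j$, with $g^t=\nabla f(x^t)$
\State Compute $R^\tau$ exactly. \textbf{If} $\|R^\tau\|\le\eps$, \textbf{return} $x^\tau$
\State \textbf{If} $\Phi(x^T)\le\Phi(x)$, set $x=x^T$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:unif}
Let Assumption~\ref{as:main} hold and let $\delta^2\le\Delta/L$. Algorithm~\ref{alg:rew} stops almost surely. Its output is always $(\eps,\delta)$-stationary, and its last test produces a certificate. The expected number of projections is
\[
O\big(\bar K^2\log^4\bar K+m\bar K\log^{3/2}\bar K\big)=\widetilde O(K^2+mK),
\]
and the expected number of evaluations of $f$ and $\nabla f$ is $O(\bar K^2\log\bar K)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proof_unif}.
\end{proof}

\section{Lower Bounds}

We consider arbitrary randomized methods that know $f$ completely. A method adaptively chooses pairs $(j,x)$, receives $\Pi_j(x)$, and finally outputs a candidate certificate.

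\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,K_0>0$ with the following property. Let $m\ge2$, $K\ge K_0$ and $16\eps^2\le L\Delta$. Then there are a dimension $d$ and a distribution over instances satisfying Assumption~\ref{as:main}, with a fixed convex $f$, such that:
\begin{itemize}
\item[(i)] Every method that uses at most $c_0(K^2+mK)$ projections outputs a certificate of $(\eps,\delta)$-stationarity with probability at most $1/4$.
\item[(ii)] If $m=2$, all these instances satisfy \eqref{eq:linreg} with $\gamma=1/100$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proof_lower}.
\end{proof}

For $m=2$, the two versions of Definition~\ref{def:stat} differ only by a factor $\sqrt2$ in $\delta$. By Markov's inequality, no bound independent of $m$ can therefore improve Theorem~\ref{thm:mean} by more than logarithmic factors. Part (ii) shows that this remains so under linear regularity.

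\section{Total Complexity}

Table~\ref{tab:cx} collects the projection counts. Its first three rows follow from the standard analyses with $\lambda$ of order $\Delta/\delta^2$.

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
Method & Sets & Feasibility & Projections & For $\delta=\eps$, $\Delta=1$\\
\midrule
GD on \eqref{eq:pen} & closed & mean square & $mK^2$ & $m\eps^{-4}$\\
SGD on \eqref{eq:pen} & closed & mean square & $K^4$ & $\eps^{-8}$\\
SPIDER on \eqref{eq:pen} & convex & mean square & $m+\sqrt m\,K^2$ & $m+\sqrt m\,\eps^{-4}$\\
Algorithm~\ref{alg:anch} & closed & mean square & $K^2$ & $\eps^{-4}$\\
\midrule
Algorithm~\ref{alg:rew} & closed & every set & $K^2+mK$ & $\eps^{-4}+m\eps^{-2}$\\
Lower bound & closed & every set & $K^2+mK$ & $\eps^{-4}+m\eps^{-2}$\\
\bottomrule
\end{tabular}
\caption{Number of projections from a feasible start, up to constants and logarithmic factors.}\label{tab:cx}
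\end{table}

In particular, suppose that $m\ge2$, $K\ge K_0$ and $16\eps^2/\Delta\le L\le\Delta/\delta^2$. Then the dimension-free randomized projection complexity of certifying $(\eps,\delta)$-stationarity under Assumption~\ref{as:main} is
\[
\widetilde\Theta\left(\frac{\Delta^2}{\eps^2\delta^2}+\frac{m\Delta}{\eps\delta}\right).
\]
We do not know whether the logarithmic factors are necessary.

\clearpage
\appendix
\part*{Supplementary Material}

\section{Basic Facts and Notation}\label{sec:facts}

Let $C$ be nonempty and closed. If $p$ is a nearest point of $C$ to $q$, then every nonnegative multiple of $q-p$ is a \emph{proximal normal} to $C$ at $p$. The cone $N_C(p)$ consists of all limits of proximal normals at points tending to $p$. It depends only on $C$ near $p$. Since these are cones, positive weights in front of the $y_j$ in \eqref{eq:stat} can be absorbed into the $y_j$.

Let $C^r=\{z:\dist(z,C)\le r\}$. Then $\dist(q,C^r)=(\dist(q,C)-r)_+$. Given a nearest point $p$ of $C$ to $q$, a nearest point of $C^r$ to $q$ is
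\begin{equation}\label{eq:enlarge}
p'=q\ \text{ if }\|q-p\|\le r,\qquad p'=p+r\frac{q-p}{\|q-p\|}\ \text{ otherwise}.
\end{equation}
In both cases $\|p'-p\|\le r$, and $q-p'$ is a proximal normal to $C$ at $p$.

\section{Analysis of the Anchored Penalty Method}\label{sec:proof_mean}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
For $0\le t<T$ define
\[
Q_j^t(a)\eqdef\frac\lambda2\Big(\|a\|^2+\sum_{i=0}^{\ell-1}\big\|a-a_j^{[t]_i}\big\|^2\Big),\qquad
V_t\eqdef f(x^t)+\sum_j\pi_jQ_j^t(a_j^t),
\]
\[
G^t\eqdef\nabla f(x^t)+\sum_j\pi_j\nabla Q_j^t(a_j^t),\qquad
D_t\eqdef\sum_j\pi_j\|a_j^t-a_j^{t^-}\|^2\quad(t\ge1).
\]
Set $D_0=D_T=0$ and $V_T=F(x^T)$. Note that $V_0=F(x^0)$.

\emph{Step 1: the potential pays for the increments.} Let $1\le t<T$. We have $[t]_i=t$ for $i\le\nu(t)$ and $[t]_i=[t-1]_i$ for $i>\nu(t)$. Also $[t-1]_{\nu(t)}=t^-$. So the minimum value in \eqref{eq:argmin}, multiplied by $\lambda/2$, equals the left-hand side of
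\begin{equation}\label{eq:pay}
Q_j^t(a_j^t)+\frac\lambda2\|a_j^t-a_j^{t^-}\|^2\le Q_j^{t-1}\big(a_j^{t-1}+x^t-x^{t-1}\big).
\end{equation}
The inequality holds for two reasons. The point $a_j^{t-1}+x^t-x^{t-1}=x^t-p_j^{t-1}$ is feasible in \eqref{eq:argmin}. And $Q_j^{t-1}$ consists of the terms in \eqref{eq:argmin} and further nonnegative terms.

The function $(2Q_j^{t-1}/\lambda)^{1/2}$ is $\sqrt{\ell+1}$-Lipschitz. By \eqref{eq:pay}, the quantity $(2Q_j^t(a_j^t)/\lambda)^{1/2}$ thus grows by at most $\sqrt{\ell+1}\,\sigma$ per step. It starts at $\|a_j^0\|$ and is at least $\|a_j^t\|$. This proves (ii).

Now expand the quadratic on the right of \eqref{eq:pay}, average over $j$, and use $L$-smoothness of $f$. For $0\le t<T-1$ we get
\begin{equation}\label{eq:desc}
V_{t+1}+\frac\lambda2D_{t+1}\le V_t+\langle G^t,x^{t+1}-x^t\rangle+\frac{L+(\ell+1)\lambda}2\,\sigma^2 .
\end{equation}
This also holds for $t=T-1$, since $\frac\lambda2\dist^2(x^T,\cX_j)\le Q_j^{T-1}(x^T-p_j^{T-1})$.

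\emph{Step 2: the increments bound the variance.} Let $\bar a^t=\sum_j\pi_ja_j^t$, and let
\[
\xi^s\eqdef(\hat a^s-\hat a^{s^-})-(\bar a^s-\bar a^{s^-}),\qquad 1\le s<T .
\]
The points $x^0,\dots,x^s$, and hence all $a_j^s$ and $a_j^{s^-}$, are determined before the sample at time $s$ is drawn. So the $\xi^s$ are martingale differences with $\EE\|\xi^s\|^2\le\EE D_s/B_s$. We have $\hat a^t-\bar a^t=\sum_{s\in\anc(t)}\xi^s$ and $\anc([t]_i)\subseteq\anc(t)$. Therefore
\[
\hat G^t-G^t=g^t-\nabla f(x^t)+e^t,\qquad e^t=\lambda\sum_{s\in\anc(t)}n_{s,t}\,\xi^s,
\]
with deterministic coefficients $1\le n_{s,t}\le\ell+1$. An index $s$ lies in $\anc(t)$ exactly when $s\le t<s+2^{\nu(s)}$. By orthogonality of martingale differences, for every $k\le T$,
\begin{equation}\label{eq:var}
\sum_{t<k}\EE\|e^t\|^2\le\lambda^2(\ell+1)^2\sum_{1\le s<k}\frac{2^{\nu(s)}}{B_s}\EE D_s=\lambda^2(\ell+1)\sum_{s<k}\EE D_s .
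\end{equation}

\emph{Step 3: summation.} For $t\ge1$, the definitions give $y_j^t=\nabla Q_j^t(a_j^t)+\lambda(a_j^t-a_j^{t^-})$. Also $y_j^0=\nabla Q_j^0(a_j^0)$. Hence $\|R^t\|\le\|G^t\|+\lambda\sqrt{D_t}$. The normalized step satisfies
\[
\langle G^t,x^{t+1}-x^t\rangle\le-\sigma\|G^t\|+2\sigma\|\hat G^t-G^t\| .
\]
By Young's inequality,
\[
\sigma\lambda\sqrt{D_t}\le\frac\lambda4D_t+\lambda\sigma^2,\qquad
2\sigma\|e^t\|\le\frac{\|e^t\|^2}{4(\ell+1)\lambda}+4(\ell+1)\lambda\sigma^2 .
\]
Substituting into \eqref{eq:desc}, and using $\ell\ge1$, gives
\[
\EE V_{t+1}+\frac\lambda2\EE D_{t+1}+\sigma\EE\|R^t\|\le\EE V_t+\frac\lambda4\EE D_t+\frac{\EE\|e^t\|^2}{4(\ell+1)\lambda}+M\sigma^2+2\sigma\zeta .
\]
Sum over $t<k$ and apply \eqref{eq:var}. All terms $\EE D_s$ with $s<k$ cancel; they are finite by (ii). For $0\le k\le T$ we are left with
\begin{equation}\label{eq:master}
\EE\Big[V_k+\frac\lambda2D_k\Big]+\sigma\sum_{t<k}\EE\|R^t\|\le F(x^0)+k\sigma(M\sigma+2\zeta).
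\end{equation}
The case $k=T$ is (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Since $L\le\Delta/\delta^2$, we have $M\le31(\ell+1)\Delta/\delta^2$, and so $M\sigma\le\eps/16$. Also $T\sigma=4\Delta/\eps$ and $F(x^0)=f(x^0)$. With $\zeta=\eps/8$, the right-hand side of \eqref{eq:master} is at most $\inf f+3\Delta$. Taking $k=T$ gives $\EE\|R^\tau\|\le3\eps/4$. For $k<T$ we get
\[
\EE\Big[\frac1m\sum_jQ_j^k(a_j^k)+\frac\lambda2D_k\Big]\le3\Delta .
\]
The second bound follows, as $Q_j^k(a)\ge\frac\lambda2\|a\|^2$. Next, $y_j^k/\lambda$ is a sum of at most $\ell+1$ vectors. For $k\ge1$ these are the vectors whose squared norms appear in \eqref{eq:argmin} at $a=a_j^k$. By Cauchy--Schwarz, $\frac1m\sum_j\|y_j^k\|^2$ is at most $2(\ell+1)\lambda$ times the last bracket. This gives the third bound.

We have $\ell=O(\log K)$ and $T=O(\ell K^2)$, which gives the projection count. If $\tau$ is drawn in advance, only the vectors attached to $\anc(t)\cup\anc(\tau)\cup\{0\}$ need to be stored.

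It remains to construct $g^t$. Let $\eta=\eps/(16L)$, so that $\eta\ge\sigma$. Place a checkpoint every $\lfloor\eta/\sigma\rfloor$ steps, and keep $g^t$ constant in between. There are $O(1+L\Delta/\eps^2)$ checkpoints, and consecutive ones are at most $\eta$ apart. Let $b=\lceil\sqrt n\rceil$. At every $b$-th checkpoint, starting with the first, compute $\nabla f$ exactly. At the others, follow \cite{SARAH,SPIDER}: add the change of $\nabla f_i$ since the previous checkpoint, averaged over $b$ independent uniform indices. The errors of these updates are martingale differences. So the mean squared error at a checkpoint is at most $b\cdot L^2\eta^2/b$. Hence $\EE\|g^t-\nabla f(x^t)\|\le2L\eta=\eps/8$, at a total cost of $O(n+\sqrt n\,L\Delta/\eps^2)$.
\end{proof}

\section{Analysis of the Reweighted Penalty Method}\label{sec:proof_unif}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
Call one iteration of the loop an \emph{epoch}. Let $\Phi_0$ be the value of $\Phi$ at the feasible input point. Then $\Phi_0\le\inf f+2\Delta$, while $\Phi\ge\inf f+\Delta$ everywhere. Every epoch starts at a point $x$ with $\Phi(x)\le\Phi_0$. Hence $\sum_j\omega(d_j)\le2\Delta$, which gives
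\begin{equation}\label{eq:inv}
d_j\le\rho\ln(4m)=\delta-\rho,\qquad\lambda\le6\Delta/\rho^2 .
\end{equation}
Note that $r_j=d_j-\frac\rho3\tanh(d_j/\rho)\in[0,d_j]$. By \eqref{eq:enlarge}, a projection onto $\cZ_j$ costs one projection onto $\cX_j$.

\emph{The certificate.} By \eqref{eq:enlarge}, the projection that defines $p_j^\tau\in\cZ_j$ also yields a point $p_j\in\cX_j$ with $\|p_j-p_j^\tau\|\le r_j$ and $y_j^\tau\in N_{\cX_j}(p_j)$. We have $\|a_j^0\|=d_j-r_j$. So Lemma~\ref{lem:key}(ii) and \eqref{eq:inv} give
\[
\|x^\tau-p_j\|\le(d_j-r_j)+\rho+r_j\le\delta .
\]
If $\|R^\tau\|\le\eps$, then $x^\tau$ and the pairs $(p_j,m\pi_jy_j^\tau)$ form a certificate.

\emph{Majorization.} On $[0,d_j+\rho]$ we have $\omega''=\omega/\rho^2\le e\,\omega(d_j)/\rho^2\le\lambda_j$. Also $\omega'(d_j)=\lambda_j(d_j-r_j)$. So for $r$ in this interval,
\[
\omega(r)-\omega(d_j)\le\frac{\lambda_j}2\Big((r-r_j)_+^2-(d_j-r_j)^2\Big).
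\]
For $r\ge r_j$ this is Taylor's bound, and for $r<r_j$ it follows from $\omega(r)\le\omega(r_j)$. Let $F$ be the penalized objective of the epoch, built from $\cZ_j$, $\pi$ and $\lambda$. Since $\|x^T-x\|\le T\sigma\le\rho$, summing over $j$ gives
\[
\Phi(x^T)-\Phi(x)\le F(x^T)-F(x).
\]

\emph{Number of epochs.} By \eqref{eq:inv} and $L\le\Delta/\rho^2$, we have $M\le31(\ell+1)\Delta/\rho^2$, and so $M\sigma\le\eps/4$. Condition on the previous epochs, and let $q$ be the probability of stopping in the current one. Then $\EE\|R^\tau\|\ge(1-q)\eps$. Lemma~\ref{lem:key}(i) with $\zeta=0$ gives
\[
\EE\big(\Phi(x)-\Phi(x^T)\big)_+\ge T\sigma\eps\big(\tfrac34-q\big).
\]
Along any run, the sum of $(\Phi(x)-\Phi(x^T))_+$ over all epochs, including the last, is at most $\Phi_0-\inf\Phi\le\Delta$. The method stops at most once. Let $J$ be the number of epochs. Summing over the first $k$ epochs and letting $k\to\infty$, we obtain
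\[
\tfrac34\,\EE J\le1+\frac{\Delta}{T\sigma\eps}=1+\sqrt{\ell+1}\,\bar K .
\]
An epoch uses $O(\ell m+\ell^3T)$ projections and $O(T)$ evaluations of $f$ and $\nabla f$. The claim follows, since $T=O(\sqrt\ell\,\bar K)$ and $\ell=O(\log\bar K)$.
\end{proof}

\section{Proof of the Lower Bound}\label{sec:proof_lower}

In this section $K$ is larger than a suitable absolute constant, and $16\eps^2\le L\Delta$. We absorb the factor $1/m$ in \eqref{eq:stat} into the normals.

\subsection{Common ingredients}

Put $S=\Delta/(8\eps)$, $H=8\delta$ and $R=16H$. The variable contains a scalar $s$ and blocks $u_1,\dots,u_N\in\R^D$, and the starting point is the origin. The objective depends only on $s$, with derivative
\[
\min\{0,\,-4\eps+L(s-S)_+\}.
\]
It is convex and $L$-smooth, and its derivative is $-4\eps$ for $s\le S$. Its initial gap is $\Delta/2+8\eps^2/L\le\Delta$. Let
\[
\cB=\{\max_i\|u_i\|\le R\},\qquad\cE=\{\max_i\|u_i\|\ge2R\}.
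\]
Let $v_1,\dots,v_N$ be independent uniform unit vectors in $\R^D$. Unless stated otherwise, the oracle returns the lexicographically smallest nearest point. We use two facts.
\begin{itemize}
\item[(F1)] Let $y$ be normal to $\cB$ at a point with $|\langle v_i,u_i\rangle|\le R/2$. Then its $i$-th block $y_{(i)}$ satisfies $\|\alpha v_i+y_{(i)}\|\ge\frac{\sqrt3}2|\alpha|$ for all $\alpha\in\R$. Indeed, $y_{(i)}$ is a multiple of $u_i$, and it vanishes unless $\|u_i\|=R$.
\item[(F2)] If $u_i$ is independent of $v_i$ and $\|u_i\|\le2R$, then $\Pr(|\langle v_i,u_i\rangle|>\theta)\le4R^2/(D\theta^2)$, by Chebyshev's inequality. For large $D$, any fixed number of such events has total probability at most $1/100$.
\end{itemize}

\subsection{Two sets}

\begin{lemma}\label{lem:two}
There are an absolute constant $c_1>0$ and a distribution over pairs of closed sets $A,B$ containing the origin with the following property. Any method using at most $c_1K^2$ projections outputs an $(\eps,\delta)$-stationary point with probability at most $1/100$.
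\end{lemma}

\begin{proof}
\emph{The chain.} We use a variant of the function in \cite{CDHS}. Let $\psi$ be a $C^1$ function that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$, with $0\le\psi'\le3$. Let $\phi(z)=1/(1+e^{-z})$. With $z_0=1$, define
\[
\Gamma_k(z)=\sum_{i=1}^k\big[\psi(-z_{i-1})\phi(-z_i)-\psi(z_{i-1})\phi(z_i)\big],\qquad k\le N .
\]
At most one of $\psi(\pm z)$ is nonzero, and likewise for $\psi'$. Hence $|\Gamma_k|\le N$ and $|\partial_i\Gamma_k|\le4$. Every term of $\partial_i\Gamma_N$ is nonpositive. So if $i$ is the first index with $|z_i|<1$, then $|\partial_i\Gamma_N(z)|\ge\phi'(1)>1/6$. Finally, $\Gamma_N(z)=\Gamma_k(z)$ whenever $|z_i|\le\frac12$ for all $i\ge k$.

\emph{The sets.} Let $c=S/H=K/64$, $N=\lfloor(c/50)^2\rfloor$ and $b=6H/\sqrt N$. The variable is $x=(s,r,u)$ with $r\in\R$. Put $z_i=\langle v_i,u_i\rangle/b$ and $P_k(u)=\frac H{2N}\Gamma_k(z)$, so that $|P_k|\le H/2$. Define
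\[
A_k=\{r\ge P_k(u)\}\cup\{r\le-3H\}\cup\cE,\qquad A=A_N,\qquad B=\{r=-s/c,\ s\le2S\}\cap\cB .
\]
Both $A$ and $B$ contain the origin, since $P_N(0)<0$.

\emph{Stationary points lie at the end of the chain.} Take a certificate with points $p\in A$ and $q\in B$. Then $\|p-q\|\le H/4$. The point $q$ lies in $\cB$ and has $r\ge-2H$. So near $p$ the set $A$ coincides with the epigraph of $P_N$. It follows that $q$ has $r\ge-3H/4$, that is, $s\le3S/4$. Thus $x$ has $s\le S$. The gradient and the two normals are
\[
(-4\eps,0,0),\qquad\alpha\big(0,-1,\nabla P_N\big),\qquad(\beta/c,\beta,y),
\]
where $\alpha\ge0$, $\beta\in\R$, the gradient $\nabla P_N$ is taken at $p$, and $y$ is normal to $\cB$ at $q$. The first two coordinates of \eqref{eq:stat} give $\beta\ge3\eps c$ and $\alpha\ge\beta-\eps\ge2\eps c$.

Suppose that $|z_i|<1$ at $p$ for some $i$, and take the first such $i$. At $q$ we then have $|\langle v_i,u_i\rangle|\le b+H/4\le R/2$. By (F1), the $i$-th block of the dual residual has norm at least
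\[
\frac{\sqrt3}2\cdot2\eps c\cdot\frac{H}{2Nb}\cdot\frac16=\frac{\sqrt3\,\eps c}{72\sqrt N}>\eps ,
\]
a contradiction. So $|z_i|\ge1$ at $p$ for all $i$.

\emph{A projection reveals one link.} We claim that the nearest points of $A$ and of $A_k$ to a query $x$ coincide if $x\in\cE$, or if $|z_i|\le\frac14$ for all $i\ge k$. Such a query lies in both sets or in neither, so assume the latter. Then $r>-3H$. Let $P$ be either $P_k$ or $P_N$. A nearest point $(s,r',u')$ of the epigraph of $P$ satisfies
\[
u'=u-(r'-r)\nabla P(u'),\qquad 0\le r'-r\le4H .
\]
Hence $|z_i'-z_i|\le4H\cdot\frac{H}{2Nb^2}\cdot4<\frac14$ for all $i$. So this point lies in the region where the two epigraphs agree. The two epigraphs therefore have the same nearest points. The other pieces of $A$ and $A_k$ are identical, which proves the claim.

\emph{Conclusion.} Consider a method with at most $N/2$ queries. In an idealized run, answer its $k$-th query using $A_k$ in place of $A$. The $k$-th query is then independent of $v_k,\dots,v_N$. Count the output as one more query. By (F2), with probability at least $99/100$ every query satisfies the hypothesis of the claim. On this event the idealized and true runs coincide. An output in $\cE$ is too far from $B$ to be stationary. Any other output has $|z_i|\le\frac14$ for at least $N/2$ indices. Its distance to any point with all $|z_i|\ge1$ is then at least $\frac34b\sqrt{N/2}>\delta$, so it is not stationary either.
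\end{proof}

\subsection{Enforcing linear regularity}

\begin{lemma}\label{lem:reg}
There is a distribution over pairs of closed sets that contain the origin and satisfy \eqref{eq:linreg} with $\gamma=1/100$, with the following property. Any method using at most $c_1K^2/9$ projections outputs a certificate of $(\eps,\delta)$-stationarity with probability at most $1/50$.
\end{lemma}

\begin{proof}
Take $A,B$ from Lemma~\ref{lem:two} with $3\delta$ in place of $\delta$. Add a variable $w\in\R^{D'}$ on which $f$ does not depend. Colour each coordinate of $w$ red or blue, independently and with equal probability. Then give both colours to one independent uniform coordinate $i^*$. Let $W_A$ and $W_B$ be the unions of the red and of the blue coordinate axes, and put
\[
A'=\{(x,w):w\in W_A,\ \dist(x,A)\le\|w\|\},\qquad B'=B\times W_B .
\]

\emph{Regularity.} Let a point be within $\eta$ of both $(p,w_A)\in A'$ and $(q,w_B)\in B'$. If $w_A$ and $w_B$ both lie on axis $i^*$, put $w^\circ=w_B$. Otherwise they are orthogonal, so both have norm at most $2\eta$, and we put $w^\circ=0$. In both cases $\|w^\circ-w_B\|\le2\eta$ and
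\[
\dist(q,A)\le\|w_A\|+2\eta\le\|w^\circ\|+4\eta .
\]
Lengthen $w^\circ$ by $4\eta$ along axis $i^*$ and pair it with $q$. This gives a point of $A'\cap B'$ within $7\eta$ of the original point. Taking for $\eta$ the larger of the two distances, we get \eqref{eq:linreg} with $\gamma=1/98$.

\emph{The oracle.} We have $A'=(A\times\{0\})+C$, where $C=\{(e,w):w\in W_A,\ \|e\|\le\|w\|\}$. Moreover,
\[
\dist^2((e,w),C)=\min_{i\text{ red}}\Big(\|w\|^2-w_i^2+\tfrac12(\|e\|-|w_i|)_+^2\Big).
\]
This is nondecreasing in $\|e\|$, and the minimum is attained at a red index with the largest $|w_i|$. So a nearest point of $A'$ can be computed from that index and one projection onto $A$. The same holds for $B'$ with a blue index. We let the oracle return these points. It finds the index by scanning the coordinates in decreasing order of $|w_i|$, with ties broken by index, until it meets the right colour.

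\emph{The common axis stays hidden.} Consider a method with $k\le c_1K^2/9$ queries. In the \emph{null run}, the oracle ignores the second colour of $i^*$, and answers arbitrarily if a scan fails. This run is independent of $i^*$. Each newly scanned coordinate ends its scan with probability $1/2$, so at most $2k$ distinct coordinates are scanned in expectation. Consider the event that $i^*$ is neither scanned nor the first nonzero coordinate of the output $w_A$. It has probability at least $1-(2k+1)/D'\ge99/100$ for large $D'$. On this event the null and true runs coincide. If the output is a certificate, then $w_A\perp w_B$, and so $\|w_A\|\le2\delta$.

The $x$-part of a normal to $B'$ is normal to $B$. The $x$-part of a normal to $A'$ at $(p,w_A)$ is normal to $A$ at some nearest point $p_0$ of $A$ to $p$. For proximal normals, this holds because $A'$ contains the translate $(A+p-p_0)\times\{w_A\}$. The general case follows by passing to a convergent subsequence. Since $\|p-p_0\|\le2\delta$, the $x$-part of the output is $(\eps,3\delta)$-stationary for $A,B$.

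But the null run is a randomized method for $A,B$ with $k$ projections. By Lemma~\ref{lem:two}, it outputs such a point with probability at most $1/100$.
\end{proof}

\subsection{Many sets}

\begin{lemma}\label{lem:many}
There is an absolute constant $c_2>0$ such that for $m\ge K$ there is a distribution over $m$ closed sets containing the origin with the following property. Any method using at most $c_2mK$ projections outputs an $(\eps,\delta)$-stationary point with probability at most $1/4$.
\end{lemma}

\begin{proof}
\emph{The sets.} The variable is $x=(s,u)$. Let $N=\lfloor K/256\rfloor-1$ and $s_i=4Hi$, so that $s_N+2H\le S$. Put $z_i=\langle v_i,u_i\rangle$ and $\chi(t)=\max\{-H,\min\{H,t\}\}$. Define
\[
C_i=\{z_i\ge\chi(s-s_i)\},\qquad O_i=\{s\ge s_i+2H,\ z_i\le H/2\},\qquad Y_i=C_i\cup O_1\cup\dots\cup O_{i-1}\cup\cE .
\]
Let $\cX_m=\cB$. Place $Y_1,\dots,Y_N$ at uniformly random distinct positions among the first $m-1$. All remaining sets are the whole space. Every set contains the origin.

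\emph{Stationary points have large $z_N$.} Take a certificate, with points $p_i\in Y_i$ and $q\in\cB$. These points are within $2\delta$ of each other, so no $p_i$ lies in $\cE$. We have $\dist(C_i,O_i)\ge H/2>2\delta$. By induction on $i$, the point $p_i$ lies outside $O_1,\dots,O_{i-1}$, and hence in $C_i$. Near $p_i$, the set $Y_i$ coincides with $C_i$.

The normal at $p_i$ thus has $s$-coordinate $\alpha_i\theta_i$, has $i$-th block $-\alpha_iv_i$, and vanishes elsewhere. Here $\alpha_i\ge0$ and $\theta_i\in[0,1]$. If $\alpha_i\theta_i>0$, then $|s-s_i|\le H$ and $|z_i|\le H$ at $p_i$. This can happen for at most one $i$.

If $x$ had $s\le S$, the $s$-coordinate of \eqref{eq:stat} would force $\alpha_i\ge3\eps$ for that $i$. By (F1), the $i$-th block of the dual residual would then have norm larger than $\eps$. So $x$ has $s>S$. It follows that $z_N\ge H$ at $p_N$, and $z_N>H/4$ at $x$.

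\emph{An idealized run.} Keep a counter $k$, initially $0$, and increase it by one whenever $Y_{k+1}$ is queried. Answer a query to $Y_i$ truthfully if $i$ is at most the updated counter. Otherwise return the query point. All other sets are answered truthfully.

The set $Y_i$ depends only on $v_1,\dots,v_i$. So the run does not depend on $v_i$ until the counter reaches $i$. Count the output as one more query. By (F2), with probability at least $99/100$ every query made at counter value $k$ lies in $\cE$ or has $|z_i|\le H/4$ for all $i>k$.

Such a query lies in $Y_i$ for every $i\ge k+2$. This is clear if it lies in $\cE$. Otherwise, either $s\ge s_{k+1}+2H$ and it lies in $O_{k+1}$, or $\chi(s-s_i)=-H$ and it lies in $C_i$. So on this event the idealized and true runs coincide. Moreover, the output is not stationary unless the counter has reached $N$.

\emph{The counter is slow.} Up to the moment when the counter reaches $k$, the idealized run does not depend on the position of $Y_{k+1}$. Given that part of the run and the positions of $Y_1,\dots,Y_k$, this position is uniform over $m-1-k\ge m/2$ possibilities. Later answers do not depend on it until it is hit. So the next increase takes at most $w$ queries with probability at most $2w/m$.

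Suppose that the counter reaches $N$ within $J$ queries. Then at least $N/2$ of the increases took at most $2J/N$ queries each. The expected number of such increases is at most $4J/m$. By Markov's inequality, the counter reaches $N$ with probability at most $8J/(mN)$. For $J\le mN/80$, the method therefore succeeds with probability at most $\frac1{10}+\frac1{100}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $m\le K$, then $K^2+mK\le2K^2$. Use the two sets of Lemma~\ref{lem:reg} together with $m-2$ copies of the whole space. This also proves (ii). If $m>K$, then $K^2+mK\le2mK$, and Lemma~\ref{lem:many} applies.
\end{proof}

\end{document}
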